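\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\sB}{\mathcal B}
\newcommand{\sA}{\mathcal A}
\newcommand{\sP}{\mathcal P}
\newcommand{\sT}{\mathcal T}
\newcommand{\sI}{\mathcal I}
\newcommand{\sD}{\mathscr D}
\newcommand{\sC}{\mathscr C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}

\title{\Large Design-Free Inverse Weights for Nonparametric Regression\\ with Measurement Error in Banach Spaces}
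\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression on a predictor in a separable Banach space, observed with an independent additive error of known law. The inverse weights available for general error laws depend on the unknown design, that is, on the distribution of the predictor. We remove this dependence by proving a Tauberian theorem. If the characteristic functional of the error is nonzero on a norm-dense set, every continuous compactly supported radial kernel can be reproduced to any accuracy, uniformly over the space, by a bounded weight determined by the error law. For bounded responses and regression functions that are H\"older at the target point, this gives finite-sample confidence bands, and estimators that are consistent uniformly over all designs obeying a small-ball lower bound. Identifiability of the design is enough for such weights, and for such uniform consistency, if and only if the space contains no copy of $c_0$. It is therefore enough in $L^p$, $1\le p<\infty$, but not in $C[0,1]$. In spaces without $c_0$, and for every error law, the best design-free weights have worst-case absolute error over these classes within a factor $24$ of that of an oracle who knows the design. Finally, in every separable Banach space, identifiability is equivalent to the existence of a universally strongly consistent regression estimator. The results do not give rates in closed form.
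\end{abstract}

\noindent\textbf{Keywords:} errors in variables; inverse weighting; Tauberian theorem; minimax risk; universal consistency; types on Banach spaces

\section{Introduction}

In nonparametric regression one estimates $m(x)=\E\{Y\mid X=x\}$ by averaging the responses whose predictors lie near $x$, with weights $K(\|X_i-x\|/h)$. Two features explain the wide use of this method. The weights can be written down without knowing the distribution of $X$, which we call the design. Moreover, the accuracy at $x$ is controlled by the mass that the design gives to small balls around $x$, whatever the design does elsewhere.

Often only $W=X+U$ is recorded, where $U$ is an independent error. In $\R^d$ both features survive if the law of $U$ is known and its characteristic function has no zeros. One replaces the kernel by a deconvolution kernel \citep{SC1990,Fan1991,FT1993}. The principle behind this step is the Tauberian theorem of \citet{Wiener1932}.

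For functional data the predictor lies in an infinite-dimensional space such as $L^p$ or $C[0,1]$ \citep{FV2006}, and much less is known. \citet{FZF2019} smooth discretely observed curves before regressing on them, and \citet{CP2017} treat functional errors in regression models of a specified form. For Brownian errors, \citet{DM2021} identify the latent law and estimate the density of the contaminated curves. The closest work to ours is that of \citet{GND2026}. They work in a general separable Banach space and look for a weight $L$ such that $\E\{L(W)\mid X\}$ is close to the kernel weight. If the characteristic functional of $U$ has no zeros, they obtain such a weight by Tikhonov regularization in $L^2(P_X)$. As they point out, this weight depends on the unknown design $P_X$. Their only construction that avoids $P_X$ requires $U=0$ with probability above one half, and they leave the general case open.

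This paper solves that problem and determines when the hypothesis on the error can be reduced to identifiability. Section~\ref{sec:method} sets up the model. Section~\ref{sec:results} contains the two main theorems. The first states that design-free weights exist in every separable Banach space, under a hypothesis weaker than that of \citet{GND2026}, with a residual that is small uniformly over the space. Both features of kernel regression are thereby recovered. The second states that identifiability suffices for this conclusion exactly when the space does not contain $c_0$. In every space that does contain $c_0$, we construct an identifiable model in which uniformly consistent estimation over a small-ball class is impossible, even if the design is revealed.

Section~\ref{sec:inference} develops the statistical theory. Section~\ref{sec:optimal} determines the pointwise minimax risk up to an absolute constant, for bounded responses and every error law, and shows that design-free weights attain it. This covers compact convex classes of designs in any space, and small-ball classes in spaces without $c_0$. Section~\ref{sec:bands} gives confidence bands with finite-sample coverage. Section~\ref{sec:universal} extends the universal consistency theorem of \citet{Stone1977} to every identifiable error law. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

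\section{Methodology}\label{sec:method}

Let $(\sB,\|\cdot\|)$ be a nonzero real separable Banach space. We observe independent copies $(Y_i,W_i)$, $1\le i\le n$, of $(Y,W)$, where $Y$ is real, $W=X+U$, and $U$ is independent of $(X,Y)$. The law $P_U$ is known and the design $P_X$ is not. We write $\phi_U(\ell)=\E e^{i\ell(U)}$ for $\ell\in\sB^*$, and $\Pn$ for the sample average.

For a bounded Borel function $L$, put $\sA L(z)=\E L(z+U)$. By independence,
\begin{equation}\label{eq:identity}
\E\{g(Y)L(W)\}=\E\{g(Y)\,\sA L(X)\}
\end{equation}
whenever $g(Y)$ is integrable. Following \citet{GND2026}, we associate with $L$ the ratio
\[
\widehat m_L=\frac{\Pn\{YL(W)\}}{\Pn L(W)} .
\]
We use it for responses in $[-1,1]$, so we truncate it to that interval, and we set it to $0$ if the denominator vanishes. The aim is to make $\sA L$ close to $K_{h,x}(z)=K(\|z-x\|/h)$ without using $P_X$.

\begin{notation}[Distance weights]
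Let $\sD$ be the algebra of functions
\[
L(w)=F(\|w-y_1\|,\dots,\|w-y_k\|),\qquad k\ge1,\quad y_1,\dots,y_k\in\sB,
\]
such that $F$ is bounded and Lipschitz and $L$ is constant outside a bounded set. Let $\sC$ be its closure in the supremum norm $\|\cdot\|_\infty$ on $\sB$. Then $K_{h,x}\in\sC$ for every continuous compactly supported $K$. The space $\sC$ is separable by Lemma~\ref{lem:types}, and we fix a countable set $\sD_0\subset\sD$ that is dense in it.
\end{notation}

\begin{notation}[Models]
Fix $\Lambda>0$ and $\alpha\in(0,1]$. A Borel function $m:\sB\to[-1,1]$ is \emph{H\"older at $x$} if
\[
|m(z)-m(x)|\le\rho(z):=\min\{\Lambda\|z-x\|^\alpha,2\}\qquad\text{for all }z\in\sB .
\]
A \emph{small-ball function} is a continuous nondecreasing $\psi:[0,1]\to[0,1)$ that vanishes exactly at $0$. It defines the class of designs
\[
\sP_\psi(x)=\bigl\{P:\ P\{z:\|z-x\|\le r\}\ge\psi(r)\text{ for }0\le r\le1\bigr\}.
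\]
\end{notation}

If $F(r)\in(0,1]$ is a nondecreasing lower bound for these probabilities on $(0,1]$, then $\psi(r)=\frac12\int_0^rF$ is a small-ball function below it. In particular, every design with $x$ in its support belongs to some $\sP_\psi(x)$. These classes impose no moment, density or tightness condition.

\begin{notation}[Risks]
For a nonempty class $\sP$ of designs and a point $x$, let
\[
R_n(\sP)=\inf_{\widehat\theta}\ \sup\ \E|\widehat\theta-m(x)| .
\]
The infimum is over all estimators. The supremum is over all laws of $(X,Y)$ with $P_X\in\sP$ and $|Y|\le1$, and all versions $m$ of the regression function that are H\"older at $x$. Let $R_n^{\rm w}(\sP)$ be the same quantity with the infimum restricted to the ratios $\widehat m_L$, $L\in\sD$. Let $R_n^{\rm or}(\sP)=\sup_{P\in\sP}R_n(\{P\})$ be the risk of an oracle who is told the design. Clearly $R_n^{\rm or}\le R_n\le R_n^{\rm w}$.
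\end{notation}

\section{Results}\label{sec:results}

We compare three conditions on the error law.

\begin{enumerate}
\item[(I)] If $P$ and $Q$ are Borel probability measures on $\sB$ with $P*P_U=Q*P_U$, then $P=Q$.
\item[(N)] The set $\{\ell:\phi_U(\ell)\ne0\}$ is norm dense in $\sB^*$.
\item[(T)] For every $f\in\sC$ and $\eta>0$ there is $L\in\sD$ with $\|\sA L-f\|_\infty\le\eta$.
\end{enumerate}

Condition (I) is identifiability of the design. By the Jordan decomposition, it holds if and only if no nonzero finite signed measure $\mu$ on $\sB$ satisfies $\mu*P_U=0$.

Condition (N) is easy to check. It holds if $\phi_U$ has no zeros, which is the hypothesis of \citet{GND2026}, and so it holds for Gaussian and all other infinitely divisible errors. More generally, it holds if no function $t\mapsto\phi_U(t\ell)$ vanishes on an interval. By analyticity this covers every error with $\E e^{c\|U\|}<\infty$ for some $c>0$, and in particular every bounded error.

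Condition (T) is the Tauberian property that we want. It refers only to $P_U$ and the norm. Its residual is small at every point, hence under every design at once.

In $\R^d$, for $\phi_U$ without zeros, one obtains (T) from finite signed measures $\nu_k$ with $\nu_k*P_U\to\delta_0$. This route is closed even in Hilbert space.

\begin{example}\label{ex:classical}
Let $(e_j)$ be the standard basis of $\ell^2$, and let
\[
P_U=\tfrac12\delta_0+\sum_{j\ge1}2^{-j-2}(\delta_{e_j}+\delta_{-e_j}).
\]
Then $\phi_U(\ell)=\frac12+\frac12\sum_j2^{-j}\cos\ell(e_j)>0$, because $\ell(e_j)\to0$. Put
\[
f(z)=\sum_k(-1)^{\sum_jk_j}\,(1-2\|z-k\|)_+ ,
\]
where $k$ runs over the integer sequences in $\ell^2$. This function is bounded and Lipschitz, $f(0)=1$, and $f(z\pm e_j)=-f(z)$. Hence $\sA f=0$, and $\int f\,d(\nu*P_U)=0$ for every finite signed measure $\nu$. So $\nu*P_U$ cannot approach $\delta_0$ on bounded Lipschitz functions.
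\end{example}

Our first theorem shows that the weights needed for regression exist nevertheless.

\begin{theorem}[Tauberian theorem for kernel weights]\label{thm:tauber}
In every separable Banach space, {\rm(N)} implies {\rm(T)}. In particular, under {\rm(N)}, for every continuous compactly supported $K$ and all $h,\eta>0$, there is $L\in\sD$ such that
\[
\sup_{z\in\sB}\bigl|\E L(z+U)-K(\|z\|/h)\bigr|\le\eta .
\]
\end{theorem}

Translating $L$ gives a weight for any target point. The difficulty in the proof is that a bounded sequence of predictors need not have a convergent subsequence. We therefore pass to the limits of the functions $y\mapsto\|z+y\|$, which are the types of \citet{KM1981}. The Legendre transform turns a type into an upper semicontinuous function on the dual unit ball, a device familiar from the study of horofunctions \citep{Walsh2007}. Such a function is determined by its oscillation and its values on a countable dense set. Adding $U$ leaves the oscillation unchanged and shifts the values by linear functionals of $U$. This splitting reduces the problem to finite-dimensional Fourier analysis. The invariance of the oscillation under continuous perturbations was used for Gaussian processes by \citet{IN1968}.

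The following elementary bound converts weights into risk bounds.

\begin{lemma}\label{lem:risk}
Suppose that $|Y|\le1$ and that $m$ is H\"older at $x$. Let $L$ be bounded and Borel, with $D=\int\sA L\,dP_X>0$ and $s^2=\E L^2(W)$. Then
\[
\E|\widehat m_L-m(x)|\le\frac1D\Bigl(\int\rho\,|\sA L|\,dP_X+\frac{4s}{\sqrt n}\Bigr).
\]
\end{lemma}

From now on we use the kernel $K(r)=\min\{1,(2-2r)_+\}$.

\begin{corollary}\label{cor:uniform}
Let $\psi$ be a small-ball function, let $0<h\le1$, and let $L\in\sD$ satisfy $\|\sA L-K_{h,x}\|_\infty\le\eta\le\psi(h/2)/2$. If $P_X\in\sP_\psi(x)$, $|Y|\le1$ and $m$ is H\"older at $x$, then
\[
\E|\widehat m_L-m(x)|\le2\Lambda h^\alpha+\frac{4\eta+8\|L\|_\infty/\sqrt n}{\psi(h/2)} .
\]
Consequently, {\rm(T)} implies $R_n^{\rm w}(\sP_\psi(x))\to0$ for every $x$ and $\psi$.
\end{corollary}

Condition (T) always implies (I); see Lemma~\ref{lem:types}. Whether the converse holds is decided by the geometry of the space.

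\begin{theorem}[The role of $c_0$]\label{thm:c0}
For a separable Banach space $\sB$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sB$ has no subspace isomorphic to $c_0$.
\item Every error law on $\sB$ that satisfies {\rm(I)} satisfies {\rm(T)}.
\item For every error law on $\sB$ that satisfies {\rm(I)}, $R_n(\sP_\psi(x))\to0$ for every $x$ and every small-ball function $\psi$.
\end{enumerate}
If {\rm(a)} fails, there are a symmetric error law satisfying {\rm(I)} and a small-ball function $\psi$ with $\inf_nR_n^{\rm or}(\sP_\psi(0))>0$.
\end{theorem}

Reflexive spaces and $L^1$ satisfy (a), whereas $C[0,1]$ does not. Thus the $L^1$ norm and the supremum norm, the two examples that motivate \citet{GND2026}, fall on opposite sides. The proof that (a) implies (b) shows that translation has well-separated orbits on the space of types, by an argument in the spirit of \citet{Effros1965}. For the converse we build an error that hides certain distributions on bounded sequences, but none on sequences tending to zero.

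\begin{remark}[Finding the weights]
List $\sD_0$ as $L_1,L_2,\dots$. Under (T), the values of the convex programs
\[
\min_{c\in\R^J}\Bigl\|\sum_{j\le J}c_j\sA L_j-K_{h,x}\Bigr\|_\infty
\]
decrease to zero as $J\to\infty$. These programs involve neither $P_X$ nor the latent predictors, so they provide a sieve criterion of the kind requested by \citet[Section~4.3]{GND2026}. We make no claim about their computational cost.
\end{remark}

\section{Statistical inference and further developments}\label{sec:inference}

\subsection{Optimal pointwise estimation}\label{sec:optimal}

It is natural to ask how much is lost by using a ratio estimator, and how much by not knowing the design. Under the conditions below, the two losses together amount to an absolute constant.

\begin{notation}
For a design $P$ and $t\in[0,1]$, let
\begin{equation}\label{eq:info}
\sI_P(t)=\inf\Bigl\{\E\bigl[(\E\{g(X)\mid W\})^2\bigr]:\ g\text{ Borel},\ |g-t|\le\rho\Bigr\},\qquad X\sim P .
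\end{equation}
For a class $\sP$, put $\sI(t)=\inf_{P\in\sP}\sI_P(t)$ and $t_n=\sup\{t\in[0,1]:n\sI(t)\le1\}$.
\end{notation}

Thus $\sI(t)$ measures the weakest trace that a regression function with value $t$ at $x$ can leave in the observed data.

\begin{theorem}[Minimax risk]\label{thm:minimax}
Let $P_U$ be any error law. Suppose that either
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sP$ is nonempty, convex, and compact for weak convergence; or
\item $\sP=\sP_\psi(x)$ for a small-ball function $\psi$, and $\sB$ has no subspace isomorphic to $c_0$.
\end{enumerate}
Then, for every $n\ge1$,
\[
\frac{t_n}6\le R_n^{\rm or}(\sP)\le R_n(\sP)\le R_n^{\rm w}(\sP)\le4t_n .
\]
\end{theorem}

The use of convex duality to obtain nearly minimax estimators goes back to \citet{DL1991} and \citet{Donoho1994}. \citet{JN2018} treat ratios of linear functionals over finite-dimensional compact convex sets, and \citet{PW2019} treat linear functionals of mixing distributions. Case (i) adapts that method. In case (ii) the class is not compact, and the least favorable design may be a distribution on types. The absence of $c_0$ allows us to approximate it by actual designs that are no more informative.

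\subsection{Simultaneous inference}\label{sec:bands}

The bands of \citet{KS2019} on the line and of \citet{GND2026} in Banach spaces are asymptotic and rely on undersmoothing. A uniform bound on the residual lets us account for the bias directly, as \citet{IW2022} do for empirical Bayes estimands.

Assume (T) and fix $\delta\in(0,1)$. List as $(y_k,h_k,\eta_k)$, $k\ge1$, all triples consisting of a point of a fixed countable dense subset of $\sB$ and two positive rationals. Choose $L_k\in\sD$ with $\|\sA L_k-K_{h_k,y_k}\|_\infty\le\eta_k$. Put $\widehat D_k=\Pn L_k(W)$ and
\[
a_{k,n}=\eta_k+\|L_k\|_\infty\sqrt{\frac2n\log\frac{4k(k+1)n(n+1)}\delta}\,.
\]
Call $k\le n$ \emph{admissible} if $\widehat D_k>a_{k,n}$, and in that case let
\[
w_{k,n}(x)=\Lambda(h_k+\|x-y_k\|)^\alpha+\frac{2a_{k,n}}{\widehat D_k}.
\]
For the first admissible $k$ that minimizes $w_{k,n}(x)$, set $\widehat m_n(x)=\widehat m_{L_k}$ and $\widehat w_n(x)=\min\{2,w_{k,n}(x)\}$. If no index is admissible, set $\widehat m_n(x)=0$ and $\widehat w_n(x)=2$.

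\begin{corollary}[Confidence band]\label{cor:band}
Assume {\rm(T)} and $|Y|\le1$. For every design, the following statements hold on a single event of probability at least $1-\delta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\widehat m_n(x)-m(x)|\le\widehat w_n(x)$ for all $n$ and all $x$ at which $m$ is H\"older.
\item For every totally bounded $\mathcal X\subset\sB$ and every small-ball function $\psi$, we have $\widehat w_n(x)\le r_n$ for all $n$ and all $x\in\mathcal X$ with $P_X\in\sP_\psi(x)$. Here $r_n\to0$ is a deterministic sequence that depends on $\mathcal X$ and $\psi$ but not on the law of $(X,Y)$.
\end{enumerate}
\end{corollary}

The procedure uses $\Lambda$ and $\alpha$, but neither $\psi$ nor $\mathcal X$.

\subsection{Universal consistency}\label{sec:universal}

Without measurement error, consistency in $L^2(P_X)$ requires no smoothness at all. This is the theorem of \citet{Stone1977}; see \citet{HKSW2021} for classification in metric spaces. We now drop the boundedness and H\"older assumptions, and we also drop (T). Theorem~\ref{thm:c0} shows that two-sided approximation by $\sA L$ can then fail. We use one-sided approximation instead, and obtain an inequality version of the corrected score method \citep{Nakamura1990}.

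List all quadruples $(f_k,L_{k1},L_{k2},L_{k3})$ of elements of $\sD_0$ that satisfy
\[
\sA L_{k1}\ge f_k^2,\qquad \sA L_{k2}\ge-f_k,\qquad \sA L_{k3}\ge f_k\qquad\text{on }\sB .
\]
With $y^\pm=\max\{\pm y,0\}$, define the corrected loss
\[
G_k(y,w)=L_{k1}(w)+2y^+L_{k2}(w)+2y^-L_{k3}(w),
\]
and fix $B_k<\infty$ with $|G_k(y,w)|\le B_k(1+|y|)$. Let $\widehat k$ be the first minimizer of $\Pn G_k$ among the indices $k\le n$ with $B_k\le n^{1/8}$. Set $\widetilde m_n=f_{\widehat k}$, or $\widetilde m_n=0$ if there is no such index.

\begin{theorem}[Universal consistency]\label{thm:universal}
Let $\sB$ be any separable Banach space. If {\rm(I)} holds, then
\[
\int(\widetilde m_n-m)^2\,dP_X\longrightarrow0\quad\text{almost surely}
\]
for every law of $(X,Y)$ with $\E Y^2<\infty$. If {\rm(I)} fails, no sequence of estimators has this property, even with convergence in probability.
\end{theorem}

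\section{Discussion}\label{sec:disc}

For a known error law, the results separate three questions. Consistency for each distribution is equivalent to identifiability in every separable Banach space. Uniform consistency under a local condition on the design follows from (N) in every such space, and it follows from identifiability exactly in the spaces without $c_0$. In those spaces, ratio estimators with design-free weights are also minimax up to an absolute constant over small-ball classes.

Several questions remain. Theorem~\ref{thm:tauber} is proved by duality and gives no bound on $\|L\|_\infty$ or on the number of distances that $L$ uses. Theorem~\ref{thm:minimax} reduces the rate to the variational problem \eqref{eq:info}, which must still be evaluated for a given error law. We do not know whether its case (ii) remains true in $C[0,1]$. Finally, we have not considered error laws that must be estimated from validation data or replicates.

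\section*{Appendix}

We use the following standard facts. For a signed measure, $\|\cdot\|$ denotes the total variation norm and a hat denotes the characteristic functional, which determines the measure.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:dst} An injective Borel map between Polish spaces sends Borel sets to Borel sets. A completely metrizable subspace of a metric space is a $G_\delta$. A probability measure on a Polish space has an almost everywhere unique disintegration over the fibers of a Borel map into a Polish space. See \citet[15.2, 3.11 and 17.35]{Kechris1995}.
\item\label{F:bp} If $\sB$ contains no copy of $c_0$ and the sums $\sum_{k\in F}v_k$ are uniformly bounded over finite sets $F$, then $\sum_kv_k$ converges \citep{BP1958}.
\item\label{F:sob} Every copy of $c_0$ in a separable Banach space is complemented \citep{Sobczyk1941}.
\item\label{F:sion} Let $V$ and $C$ be convex subsets of topological vector spaces, with $C$ compact. If $\Gamma:V\times C\to\R$ is separately continuous, concave on $V$ and convex on $C$, then $\sup_V\min_C\Gamma=\min_C\sup_V\Gamma$ \citep{Sion1958}.
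\item\label{F:lecam} Suppose that two models have $m(x)=\theta$ and $m(x)=-\theta$, where $\theta\ge0$, and that the laws of the sample are at total variation distance $d\in[0,1]$. Then every estimator has expected absolute error at least $\theta(1-d)$ in one of them. Also $d^2\le1-H^2$, where $H$ is the Hellinger affinity of these laws. These are Le Cam's inequalities; see \citet[Chapter~2]{Tsybakov2009}.
\end{enumerate}

For $z\in\sB$ let $\tau_z(y)=\|z+y\|$. Let $\sT$ be the closure of $\{\tau_z:z\in\sB\}$ for pointwise convergence on $\sB$. Its elements are the \emph{types}. Each type $\tau$ is nonnegative, convex and $1$-Lipschitz, and
\begin{equation}\label{eq:coercive}
\|y\|\le\tau(0)+\tau(y),\qquad y\in\sB .
\end{equation}
By the Lipschitz property, the topology is that of convergence on a countable dense set, and each set $\{\tau:\tau(0)\le R\}$ is compact. Hence the one-point compactification $S=\sT\cup\{\infty\}$ is compact and metrizable. We write $|\tau|=\tau(0)$ and $|\infty|=\infty$; this is a continuous map from $S$ to $[0,\infty]$.

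The formulas $(\tau+u)(y)=\tau(u+y)$ and $\infty+u=\infty$ define a jointly continuous action of $\sB$ on $S$. For a finite signed measure $\mu$ on $S$, let $\mu*P_U$ be the image of $\mu\otimes P_U$ under this action. We identify $z$ with $\tau_z$, so that $\sB$ is a dense orbit in $S$.

\begin{alemma}\label{lem:types}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $\tau\in\sT$, the orbit of $\tau$ is Borel, and $u\mapsto\tau+u$ is a Borel isomorphism of $\sB$ onto it.
\item Restriction to $\sB$ identifies $C(S)$ isometrically with $\sC$, and $\sA$ maps this space into itself.
\item {\rm(T)} holds if and only if no nonzero finite signed measure $\mu$ on $S$ satisfies $\mu*P_U=0$. In particular, {\rm(T)} implies {\rm(I)}.
\end{enumerate}
\end{alemma}

\begin{proof}
If $\tau+u=\tau$, then $\tau(ku)=\tau(0)$ for all $k\ge1$, and \eqref{eq:coercive} gives $u=0$. So the orbit map is continuous and injective, and (i) follows from \ref{F:dst}.

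A function $L\in\sD$ extends continuously to $\sT$ as $F(\tau(-y_1),\dots,\tau(-y_k))$. By density the extension is constant where $|\tau|$ is large, so it extends to $S$. The extensions of the functions $\min\{\|w+y\|,R\}$ separate the points of $S$. By the Stone--Weierstrass theorem, $\sD$ is dense in $C(S)$. For $f\in C(S)$, the function $\sA f(s)=\E f(s+U)$ is continuous by dominated convergence. This proves (ii).

Since $\int\sA f\,d\mu=\int f\,d(\mu*P_U)$, part (iii) follows from the Hahn--Banach and Riesz theorems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tauber}]
Let $\Sigma$ be the closed unit ball of $\sB^*$ with the weak$^*$ topology. It is compact and metrizable. Fix a countable base $\mathcal O$ of nonempty open subsets of $\Sigma$.

\medskip\noindent\emph{Step 1: a generic dense sequence.}
We find a sequence $(\ell_j)$, dense in $\Sigma$, such that
\begin{equation}\label{eq:generic}
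\phi_U\Bigl(\sum_{j\le d}t_j\ell_j\Bigr)\ne0\qquad\text{for all }d\ge1\text{ and }t\in\mathbb Q^d .
\end{equation}
Take a dense sequence $(\ell_j^0)$ in $\Sigma$ in which every term occurs infinitely often. Let $C_j\subset\Sigma$ be the closed norm ball with center $(1-1/j)\ell_j^0$ and radius $1/j$. Every sequence in $\prod_jC_j$ is dense in $\Sigma$, since $\|\ell_j-\ell_j^0\|\le2/j$.

With the product of the norm topologies, $\prod_jC_j$ is completely metrizable. For a fixed $t\ne0$, the condition in \eqref{eq:generic} defines an open subset, because $\phi_U$ is norm continuous. This subset is dense: choose $j$ with $t_j\ne0$, move $\ell_j$ slightly into the interior of $C_j$, and then perturb it using (N). Baire's theorem gives the required sequence.

\medskip\noindent\emph{Step 2: the Legendre transform.}
For $\tau\in\sT$ and $\ell\in\Sigma$, let
\[
b_\tau(\ell)=\inf_{y\in\sB}\{\tau(y)-\ell(y)\}.
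\]
By \eqref{eq:coercive}, $|b_\tau(\ell)|\le\tau(0)$. As an infimum of continuous functions, $b$ is upper semicontinuous on $\sT\times\Sigma$. A change of variable gives
\begin{equation}\label{eq:equivariant}
b_{\tau+u}(\ell)=b_\tau(\ell)+\ell(u).
\end{equation}
The convex $1$-Lipschitz function $\tau$ has a subgradient in $\Sigma$ at every point. Hence $\tau(y)=\max_{\ell\in\Sigma}\{b_\tau(\ell)+\ell(y)\}$, and $b_\tau$ determines $\tau$.

\medskip\noindent\emph{Step 3: splitting off the oscillation.}
Define
\[
\operatorname{osc}_O(\tau)=\sup_Ob_\tau-\inf_Ob_\tau,\qquad
o_\tau(\ell)=\inf\{\operatorname{osc}_O(\tau):\ell\in O\in\mathcal O\}.
\]
The function $\ell\mapsto\ell(u)$ is continuous on $\Sigma$, so \eqref{eq:equivariant} gives $o_{\tau+u}=o_\tau$.

Upper semicontinuity has two consequences. First, $\sup_Ob_\tau$ decreases to $b_\tau(\ell)$ as $O$ shrinks to $\ell$. Second, the sets $O\cap\{b_\tau<a\}$ are open, so that
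\begin{equation}\label{eq:inf}
\inf_Ob_\tau=\inf\{b_\tau(\ell_j):\ell_j\in O\}.
\end{equation}
Together they give
\begin{equation}\label{eq:split}
b_\tau(\ell)=o_\tau(\ell)+\sup_{O\in\mathcal O,\ O\ni\ell}\ \inf\{b_\tau(\ell_j):\ell_j\in O\}.
\end{equation}

For $O\in\mathcal O$ put $\omega_O(\tau)=\sup_{\overline O}o_\tau$. Then $\omega_O(\tau+u)=\omega_O(\tau)$. The function $o_\tau$ is upper semicontinuous, so $o_\tau(\ell)=\inf_{O\ni\ell}\omega_O(\tau)$. By \eqref{eq:split} and Step 2, the map
\[
\Phi(\tau)=\bigl((\omega_O(\tau))_{O\in\mathcal O},\ (b_\tau(\ell_j))_{j\ge1}\bigr)\in\R^{\mathcal O}\times\R^{\mathbb N}
\]
is injective on $\sT$.

It is also Borel. For compact $F\subset\Sigma$, the function $\tau\mapsto\max_Fb_\tau$ is upper semicontinuous. Each $O$ is a countable union of compact sets, so this and \eqref{eq:inf} show that $\operatorname{osc}_O$ is Borel. By compactness, $\omega_O(\tau)<a$ if and only if $\overline O$ is covered by finitely many $O'\in\mathcal O$ with $\operatorname{osc}_{O'}(\tau)<a$. There are only countably many finite covers, so $\omega_O$ is Borel.

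\medskip\noindent\emph{Step 4: deconvolution.}
Let $\mu$ be a finite signed measure on $S$ with $\mu*P_U=0$. Since $\{\infty\}$ is an orbit, $\mu\{\infty\}=(\mu*P_U)\{\infty\}=0$. For a finitely supported real family $(a_O)$ and $t\in\R^d$, define on $\sT$
\[
\chi(\tau)=\exp\Bigl\{i\sum_Oa_O\,\omega_O(\tau)+i\sum_{j\le d}t_j\,b_\tau(\ell_j)\Bigr\}.
\]
With $\ell=\sum_jt_j\ell_j$, we have $\chi(\tau+u)=\chi(\tau)e^{i\ell(u)}$. Therefore
\[
0=\int_\sT\chi\,d(\mu*P_U)=\phi_U(\ell)\int_\sT\chi\,d\mu .
\]
By \eqref{eq:generic}, $\int_\sT\chi\,d\mu=0$ for rational $t$, and by continuity for all $t$. So all finite-dimensional marginals of the image measure $\Phi_*\mu$ vanish, and $\Phi_*\mu=0$. By \ref{F:dst}, $\mu(E)=\Phi_*\mu(\Phi(E))=0$ for every Borel set $E\subset\sT$. Lemma~\ref{lem:types}(iii) now gives (T).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Write $\theta=m(x)$, $\widehat D=\Pn L(W)$ and $\widehat N=\Pn\{YL(W)\}$. Truncation moves the ratio toward $\theta$, so $|\widehat D|\,|\widehat m_L-\theta|\le|\widehat N-\theta\widehat D|$. Since also $|\widehat m_L-\theta|\le2$,
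\[
D\,|\widehat m_L-\theta|\le|\widehat N-\theta\widehat D|+2|\widehat D-D| .
\]
By \eqref{eq:identity}, $\widehat N-\theta\widehat D$ has mean $\int(m-\theta)\sA L\,dP_X$, and $\widehat D$ has mean $D$. Their variances are at most $4s^2/n$ and $s^2/n$. Take expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Let $D_h=\int K_{h,x}\,dP_X$. Then $D_h\ge\psi(h/2)\ge2\eta$, so $D\ge D_h/2$. Also $\int\rho|\sA L|\,dP_X\le\Lambda h^\alpha D_h+2\eta$. The bound follows from Lemma~\ref{lem:risk}. For the last assertion, let $n\to\infty$, then $\eta\to0$, then $h\to0$.
\end{proof}

The next lemma is where the absence of $c_0$ enters.

\begin{alemma}\label{lem:orbits}
If $\sB$ has no subspace isomorphic to $c_0$, there is a Borel map $\pi:S\to\{0,1\}^{\mathbb N}$ whose nonempty fibers are exactly the orbits.
\end{alemma}

\begin{proof}
Let $\tau\in\sT$. We first show that $\tau+u_n\to\tau$ implies $u_n\to0$. Otherwise we may assume that $\|u_n\|\ge c>0$ for all $n$. Since $\tau(y+u_n)\to\tau(y)$ for each $y$, we can choose $v_1,v_2,\dots$ among the $u_n$ so that
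\[
\tau(y+v_k)\le\tau(y)+2^{-k}\qquad\text{whenever }y=\sum_{j\in F}v_j,\quad F\subset\{1,\dots,k-1\}.
\]
Every sum $y=\sum_{j\in F}v_j$ over a finite set then has $\tau(y)\le\tau(0)+1$. By \eqref{eq:coercive}, $\|y\|\le2\tau(0)+1$. Now \ref{F:bp} gives $v_k\to0$, a contradiction.

Applying this at each point of the orbit shows that $u\mapsto\tau+u$ is a homeomorphism onto the orbit. By \ref{F:dst}, every orbit, including $\{\infty\}$, is thus a dense $G_\delta$ subset of its closure. By Baire's theorem, two orbits with the same closure intersect, and hence coincide.

Let $(V_k)$ be a countable base of $S$, and let $\pi_k$ be the indicator of the open set $\bigcup_{u\in\sB}(V_k+u)$. Two points have the same image under $\pi=(\pi_k)$ if and only if their orbits have the same closure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c0}]
Assume (a) and (I). By Lemma~\ref{lem:types}(iii) and the Jordan decomposition, it suffices to show that probability measures $Q_1,Q_2$ on $S$ with $Q_1*P_U=Q_2*P_U$ are equal. The map $\pi$ of Lemma~\ref{lem:orbits} is invariant, so it has the same law $\lambda$ under $Q_1$ and $Q_2$. Disintegrate $Q_j=\int Q_{j,a}\,\lambda(da)$ over $\pi$. The families $(Q_{1,a}*P_U)_a$ and $(Q_{2,a}*P_U)_a$ are disintegrations of the same measure, so they agree almost everywhere. Each nonempty fiber is either $\{\infty\}$ or a copy of $\sB$ on which the action is translation. Hence (I) gives $Q_{1,a}=Q_{2,a}$ almost everywhere. This proves (b).

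Corollary~\ref{cor:uniform} shows that (b) implies (c). It remains to prove the last assertion of the theorem, which also shows that (c) implies (a).

Suppose that $\sB$ contains a copy of $c_0$. By \ref{F:sob} and a rescaling, there is a biorthogonal system $(e_k,e_k^*)_{k\ge0}$ in $\sB\times\sB^*$ such that
\begin{equation}\label{eq:basis}
\Bigl\|\sum_{k\le J}t_ke_k\Bigr\|\le\max_{k\le J}|t_k|,\qquad z_k:=e_k^*(z)\longrightarrow0\quad\text{for every }z\in\sB .
\end{equation}

\medskip\noindent\emph{Step 1: the error law.}
For $k\ge1$, put $d_k=\lceil\log(k+2)\rceil\ge2$ and
\[
Z_k=\{(s,t)\in\R^2:\ |s|\ge1,\ |t|\le d_k|s|\}.
\]
The function $(1-|s|)_+^2$ is the characteristic function of a density $p$ proportional to $(u-\sin u)/u^3$, and $p(u)\ge c/(1+u^2)$ for some $c>0$. Let $\gamma_k\ge0$ be an even Schwartz function on $\R^2$ with zero set $Z_k$. One is obtained by symmetrizing a rapidly convergent sum of bump functions that cover the complement of $Z_k$.

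The inverse Fourier transform $\check\gamma_k$ is real, even and Schwartz. Hence $p(u)p(u')+\varepsilon_k\check\gamma_k(u,u')\ge0$ for some $\varepsilon_k>0$. After normalization, this is a symmetric density whose characteristic function is nonnegative and vanishes exactly on $Z_k$. Let $\nu_k$ be its image under $(u,u')\mapsto ue_0+u'e_k$, and set
\[
P_U=\sum_{k\ge1}2^{-k}\nu_k .
\]
Then $\phi_U(\ell)=0$ if and only if $(\ell(e_0),\ell(e_k))\in Z_k$ for every $k\ge1$.

\medskip\noindent\emph{Step 2: identifiability.}
Fix a real Schwartz function $v$ on $\R$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $v_T(t)=Tv(Tt)$, and write $*_k$ for convolution along the line $\R e_k$.

Let $\mu$ be a finite signed measure on $\sB$ with $\mu*P_U=0$. For $M\ge1$ let $\mu_M=\mu*_0v_M$. By Step 1, $\widehat\mu_M(\ell)=0$ unless $|\ell(e_k)|\le T_k:=2Md_k$ for all $k\ge1$. Hence $\mu_M$ lies, for every $k\ge1$, in the closed subspace
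\[
\mathcal V_k=\{\sigma:\ \sigma*_kv_{T_k}=\sigma\}
\]
of the finite signed measures on $\sB$. This subspace is preserved by translations, and by restriction to Borel sets that are invariant under $\R e_k$.

Let $r=1/(96M\|v'\|_1)$ and $H_k=\{z:|z_k|<r\}$. We claim that
\begin{equation}\label{eq:leak}
|\sigma|(H_k)\le\bigl(1-2^{-d_k-4}\bigr)\|\sigma\|,\qquad\sigma\in\mathcal V_k .
\end{equation}
This is an inequality of Logvinenko--Sereda type \citep{Kovrijkine2001}, which we prove directly. Let $\zeta$ denote translation by $\Delta e_k$, where $\Delta=1/(8T_k\|v'\|_1)$. Since $\|v_{T_k}-v_{T_k}(\cdot-\Delta)\|_1\le1/8$, the operator $1-\zeta$ has norm at most $1/8$ on $\mathcal V_k$. Put $N=\lceil2r/\Delta\rceil=\lceil d_k/3\rceil$. The binomial series for $\zeta^{-N}$ gives
\[
\sigma=\sum_{j\ge0}\binom{N+j-1}{j}\zeta^N(1-\zeta)^j\sigma .
\]
The binomial coefficient is at most $2^{N+j-1}$. So the terms with $j>N$ have total norm at most $2^{N-1}\sum_{j>N}4^{-j}\|\sigma\|\le\|\sigma\|/2$. The other terms form a linear combination of $\zeta^N\sigma,\dots,\zeta^{2N}\sigma$, with absolute coefficients summing to at most $2^{N-1}\sum_{j\le N}4^j\le\frac23\,8^N$. Since $N\Delta\ge2r$, each of these translations moves $H_k$ off itself. Therefore
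\[
|\sigma|(H_k)\le\tfrac23\,8^N|\sigma|(H_k^c)+\tfrac12\|\sigma\| .
\]
Adding $|\sigma|(H_k^c)$ to both sides gives $\frac12\|\sigma\|\le8^N|\sigma|(H_k^c)$. As $8^N\le2^{d_k+3}$, this proves \eqref{eq:leak}.

Fix $k_0\ge1$. For $k=k_0,k_0+1,\dots$, apply \eqref{eq:leak} to the restriction of $\mu_M$ to $\bigcap_{k_0\le j<k}H_j$, a set that is invariant under $\R e_k$. We obtain
\[
|\mu_M|\Bigl(\bigcap_{k\ge k_0}H_k\Bigr)\le\|\mu_M\|\prod_{k\ge k_0}\bigl(1-2^{-d_k-4}\bigr)=0,
\]
because $\sum_k2^{-d_k}=\infty$. By \eqref{eq:basis}, these intersections cover $\sB$ as $k_0$ varies. Hence $\mu_M=0$ for every $M$, so $\widehat\mu=0$ and $\mu=0$. Thus (I) holds.

\medskip\noindent\emph{Step 3: designs that are almost hidden.}
For each $j\ge1$ there is a real Schwartz function $f_j$ with
\[
f_j>0\text{ on }[-1,1],\qquad\widehat f_j=0\text{ on }[-8j,8j],\qquad\int|f_j|=1 .
\]
Indeed, a measure on $[-1,1]$ that annihilates all real Schwartz functions with this spectral gap has an entire Fourier transform that vanishes on a half-line, so it is zero. By the Hahn--Banach theorem, such functions approximate the constant $1$ uniformly on $[-1,1]$.

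Let $q_{j,k}$ be the probability density proportional to $\{\sin(4jt)/(4jt)\}^{2d_k}$. Its Fourier transform vanishes outside $[-8jd_k,8jd_k]$. Since $(\sin u/u)^2\ge1/2$ on $[0,1]$,
\[
\int_{|t|>1/j}q_{j,k}(t)\,dt\le2^{d_k}\int_4^\infty u^{-2d_k}\,du\le4\cdot8^{-d_k}.
\]
As $d_k\ge2$ and $\sum_k8^{-d_k}<\infty$, we have $c_*:=\prod_{k\ge1}(1-4\cdot8^{-d_k})>0$.

For $J\ge1$, let $\sigma_{j,J}$ be the image of $f_j(t_0)\prod_{k=1}^Jq_{j,k}(t_k)\,dt$ under $t\mapsto\sum_{k=0}^Jt_ke_k$. Define
\[
\sigma_J=\sum_{j\ge1}2^{-j}\sigma_{j,J},\qquad Q_J=\sum_{j\ge1}2^{-j}|\sigma_{j,J}| .
\]
Then $Q_J$ is a probability measure. By \eqref{eq:basis},
\[
Q_J\{z:\|z\|\le1/j\}\ge2^{-j}c_*\int_{-1/j}^{1/j}f_j>0 ,
\]
and the bound does not depend on $J$. So all the $Q_J$ belong to one class $\sP_\psi(0)$.

If $\widehat\sigma_{j,J}(\ell)\ne0$, then $|\ell(e_0)|\ge8j$ and $|\ell(e_k)|\le8jd_k$ for $1\le k\le J$. In that case $(\ell(e_0),\ell(e_k))\in Z_k$ for these $k$. Hence $\sigma_J*\nu_k=0$ for $k\le J$, and
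\begin{equation}\label{eq:hidden}
\|\sigma_J*P_U\|\le2^{-J}.
\end{equation}

\medskip\noindent\emph{Step 4: the lower bound.}
The density $g_J=d\sigma_J/dQ_J$ has a version with values in $[-1,1]$ that equals $1$ on $\{z:|z_0|\le1\}$. This set contains the ball of radius $r_0=1/\|e_0^*\|$ about $0$. With $\theta=\min\{1,\Lambda r_0^\alpha/2\}$, the functions $m_\pm=\pm\theta g_J$ are H\"older at $0$, and $m_\pm(0)=\pm\theta$.

Let $X\sim Q_J$, and let $Y\in\{-1,1\}$ have regression function $m_\pm$. Then
\[
\mathbb P\{Y=y,\ W\in\cdot\}=\tfrac12(Q_J\pm y\theta\sigma_J)*P_U .
\]
By \eqref{eq:hidden}, the two laws of the sample are at total variation distance at most $n2^{-J}$. Applying \ref{F:lecam} and letting $J\to\infty$ gives $R_n^{\rm or}(\sP_\psi(0))\ge\theta$ for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By translation we may take $x=0$. Then $\rho(s)=\min\{\Lambda|s|^\alpha,2\}$ is continuous on $S$.

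\medskip\noindent\emph{Step 1: the lower bound.}
Let $t\in[0,1]$ satisfy $n\sI(t)\le1$. Choose $P\in\sP$ and $g$ with $|g-t|\le\rho$ such that $G=\E\{g(X)\mid W\}$ has $\E G^2\le9/(8n)$. The functions $m_\pm=\pm g/3$ take values in $[-1,1]$, are H\"older at $0$, and satisfy $m_\pm(0)=\pm t/3$.

For $Y\in\{-1,1\}$, the two laws of $(Y,W)$ have affinity
\[
\E\sqrt{1-G^2/9}\ge1-\E G^2/9\ge1-\frac1{8n}.
\]
The laws of the sample thus have affinity at least $7/8$, and their distance is less than $1/2$. By \ref{F:lecam}, $R_n^{\rm or}(\sP)\ge t/6$. Taking the supremum over $t$ gives the first inequality.

\medskip\noindent\emph{Step 2: duality for a fixed design.}
The upper bound is trivial if $t_n=1$. Otherwise fix $t\in(t_n,1]$, so that $\sI(t)>1/n$. For a probability measure $Q$ on $S$, define $\sI_Q=\sI_Q(t)$ by \eqref{eq:info}, now with $X\sim Q$ and $W=X+U$ taking values in $S$. For $L\in C(S)$ let
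\[
\Gamma(L,Q)=\int\bigl\{2t\,\sA L-2\rho\,|\sA L|-\sA(L^2)\bigr\}\,dQ
=\min_g\ \E\{2g(X)L(W)-L^2(W)\}.
\]
The minimum is over $\{g\in L^2(Q):|g-t|\le\rho\}$, which is convex and weakly compact.

For fixed $g$, the supremum of the last expectation over $L$ is $\E[(\E\{g(X)\mid W\})^2]$, because $C(S)$ is dense in $L^2(Q*P_U)$. By \ref{F:sion},
\begin{equation}\label{eq:dual}
\sup_{L\in C(S)}\Gamma(L,Q)=\sI_Q ,
\end{equation}
and the infimum defining $\sI_Q$ is attained. The function $\Gamma$ is concave and continuous in $L$, and affine and weakly continuous in $Q$. Hence $Q\mapsto\sI_Q$ is convex and lower semicontinuous. Taking $g\equiv t$ shows that $0\le\sI_Q\le1$.

\medskip\noindent\emph{Step 3: limit designs are no harder.}
Let $\overline\sP$ be the weak closure of $\sP$ among the probability measures on $S$. It is compact and convex. We claim that
\begin{equation}\label{eq:nogap}
\sI_Q\ge\sI(t)\qquad\text{for all }Q\in\overline\sP .
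\end{equation}
In case (i), $\overline\sP=\sP$ and there is nothing to prove. Consider case (ii).

Write $Q^\circ$ for the law of $|s|$ under $Q$, a probability measure on $[0,\infty]$. Let $\mathcal H$ be the closure of
\[
\{(P^\circ,c):\ P\text{ a probability measure on }\sB,\ c\ge\sI_P\},
\]
with weak convergence in the first coordinate. It is convex. We show that $(Q^\circ,\sI_Q)\in\mathcal H$ for every probability measure $Q$ on $S$.

For $Q=\delta_\infty$, use point masses at vectors whose norms tend to infinity. For these $\sI_P=0$ eventually, since $g$ may vanish wherever $\rho=2$.

Next, let $Q$ be carried by the orbit of some $\tau\in\sT$. By Lemma~\ref{lem:types}(i), $Q$ is the law of $\tau+V$ for a random element $V$ of $\sB$, which we take independent of $U$. Choose $x_k\in\sB$ with $x_k\to\tau$ in $S$, and let $P_k$ be the law of $x_k+V$. Then $\|x_k+V\|\to|\tau+V|$ pointwise, so $P_k^\circ\to Q^\circ$. Let $g$ attain $\sI_Q$. Define $g_k(x_k+v)$ to be the point of $[t-\rho(x_k+v),\,t+\rho(x_k+v)]$ nearest to $g(\tau+v)$. Then $g_k(x_k+V)\to g(\tau+V)$ boundedly. Both $x_k+V+U$ and $\tau+V+U$ generate the same $\sigma$-field as $V+U$. Hence $\limsup_k\sI_{P_k}\le\sI_Q$, as required.

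For general $Q$, disintegrate $Q=\int Q_a\,\lambda(da)$ over the map $\pi$ of Lemma~\ref{lem:orbits}. A closed convex set contains the barycenters of its points, so $(Q^\circ,\int\sI_{Q_a}\,\lambda(da))\in\mathcal H$. Let $g$ attain $\sI_Q$, and write $G(W)=\E\{g(X)\mid W\}$ under $Q$. Since $\pi(X)=\pi(W)$,
\[
\E\bigl[L(W)\{g(X)-G(W)\}\bigm|\pi(X)\bigr]=0
\]
for every $L$ in a countable dense subset of $C(S)$. Thus $G(W)$ is also the conditional expectation of $g(X)$ given $W$ under almost every $Q_a$. It follows that
\[
\int\sI_{Q_a}\,\lambda(da)\le\int\!\!\int G^2\,d(Q_a*P_U)\,\lambda(da)=\sI_Q .
\]
The set $\mathcal H$ is preserved when the second coordinate is increased, so $(Q^\circ,\sI_Q)\in\mathcal H$.

Now let $Q\in\overline\sP$, and choose designs $P_k$ on $\sB$ with $P_k^\circ\to Q^\circ$ and $\limsup_k\sI_{P_k}\le\sI_Q$. By the portmanteau theorem, $Q^\circ[0,r]\ge\psi(r)$ for $r\le1$. If $r_k\to r\in(0,1]$, the continuity of $\psi$ gives
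\[
\liminf_kP_k^\circ[0,r_k]\ge Q^\circ[0,r)\ge\psi(r).
\]
Since also $\psi(0)=0$, compactness of $[0,1]$ yields $P_k^\circ[0,r]\ge\psi(r)-o(1)$ uniformly in $r\le1$. Fix $\kappa\in(0,1)$. As $\psi(1)<1$, the design $(1-\kappa)P_k+\kappa\delta_0$ belongs to $\sP_\psi(0)$ for large $k$. By convexity, $\sI(t)\le\sI_{P_k}+\kappa$ for these $k$. Letting $k\to\infty$ and then $\kappa\to0$ proves \eqref{eq:nogap}.

\medskip\noindent\emph{Step 4: the weight.}
By \ref{F:sion}, \eqref{eq:dual} and \eqref{eq:nogap},
\[
\sup_{L\in C(S)}\ \min_{Q\in\overline\sP}\Gamma(L,Q)=\min_{Q\in\overline\sP}\sI_Q>\frac1n .
\]
The function $\Gamma$ is continuous in $L$ uniformly in $Q$. So some $L\in\sD$ has $\Gamma(L,P)>1/n$ for all $P\in\sP$. In the notation of Lemma~\ref{lem:risk}, this gives
\[
tD>\int\rho\,|\sA L|\,dP+\frac12\Bigl(s^2+\frac1n\Bigr)\ge\int\rho\,|\sA L|\,dP+\frac s{\sqrt n}.
\]
Hence $D>0$, and the lemma bounds the risk of $\widehat m_L$ by $4t$. Let $t\downarrow t_n$.
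\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Put $\widehat N_k=\Pn\{YL_k(W)\}$, $D_k=\E K_{h_k,y_k}(X)$ and $N_k=\E\{m(X)K_{h_k,y_k}(X)\}$. By \eqref{eq:identity} and Hoeffding's inequality, each of the bounds
\[
|\widehat N_k-N_k|\le a_{k,n},\qquad|\widehat D_k-D_k|\le a_{k,n}
\]
fails with probability at most $\delta/\{2k(k+1)n(n+1)\}$. So they hold for all $k$ and $n$ on an event of probability at least $1-\delta$. We work on this event.

If $k$ is admissible, then $D_k>0$. The ratio $\theta_k=N_k/D_k$ lies in $[-1,1]$, so $|\widehat N_k-\theta_k\widehat D_k|\le2a_{k,n}$. If $m$ is H\"older at $x$, then $|\theta_k-m(x)|\le\Lambda(h_k+\|x-y_k\|)^\alpha$. This proves (i).

For (ii), fix a rational $h\in(0,1)$, write $p=\psi(h/4)$, and fix a positive rational $\eta\le hp/8$. Choose finitely many indices $k$ with $h_k=h$ and $\eta_k=\eta$, whose points $y_k$ form an $h/4$-net for $\mathcal X$. For $n$ beyond a deterministic threshold, all of them satisfy $k\le n$ and $a_{k,n}\le hp/4$.

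Let $x\in\mathcal X$ satisfy $P_X\in\sP_\psi(x)$, and take one of these indices with $\|x-y_k\|\le h/4$. Then $D_k\ge p$ and $\widehat D_k\ge3p/4$. So $k$ is admissible, and $\widehat w_n(x)\le\Lambda(2h)^\alpha+h$. Since $h$ is arbitrary and $\widehat w_n\le2$, part (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Assume (I). We first show that, for every $f\in\sC$ and every finite positive measure $P$ on $\sB$,
\begin{equation}\label{eq:onesided}
\inf\Bigl\{\int\sA L\,dP:\ L\in\sD_0,\ \sA L\ge f\Bigr\}=\int f\,dP .
\end{equation}
We may assume that $P$ is a probability measure. We may also let $L$ range over $C(S)$, since $L$ can be replaced by an element of $\sD_0$ within $\eta$ of $L+\eta$.

Call the infimum $p(f)$. It is a finite sublinear functional on $C(S)$, and $p(g)\le\max g$ because $\sA$ fixes constants. Given $f$, the Hahn--Banach theorem provides a linear functional $Q\le p$ with $Q(f)=p(f)$. Since $Q(g)\le\max g$ for all $g$, it is a probability measure on $S$. The inequalities $Q(\pm\sA L)\le\pm\int\sA L\,dP$ give $Q*P_U=P*P_U$. As $\sB$ is a Borel orbit, $Q(\sB)=(Q*P_U)(\sB)=1$. Now (I) gives $Q=P$, which proves \eqref{eq:onesided}.

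Write $\|\cdot\|_2$ for the norm of $L^2(P_X)$, and put $c_k=\E G_k(Y,W)$. By \eqref{eq:identity},
\begin{equation}\label{eq:majorant}
c_k\ge\E\{f_k^2(X)-2Yf_k(X)\}=\|f_k-m\|_2^2-\|m\|_2^2 .
\end{equation}
Apply \eqref{eq:onesided} to $P_X$ and to the two measures $\E\{Y^\pm\mathbf 1(X\in\cdot)\}$. It shows that, for each $f\in\sD_0$, the gap in \eqref{eq:majorant} is arbitrarily small for suitable $k$ with $f_k=f$. The set $\sD_0$ is dense in $C(S)$, and hence in $L^2(P_X)$. Therefore $\inf_kc_k=-\|m\|_2^2$.

Let $\Delta_n$ be the maximum of $|\Pn G_k-c_k|$ over $k\le n$ with $B_k\le n^{1/8}$. For these $k$,
\[
|G_k|\,\mathbf 1(|Y|\le n^{1/4})\le2n^{3/8},\qquad
|G_k|\,\mathbf 1(|Y|>n^{1/4})\le2n^{-1/8}Y^2 .
\]
By Hoeffding's inequality, the first parts contribute more than $\eta$ to $\Delta_n$ with probability at most $2n\exp(-n^{1/4}\eta^2/8)$, which is summable. The second parts contribute at most $2n^{-1/8}(\Pn Y^2+\E Y^2)$. Hence $\Delta_n\to0$ almost surely.

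Every fixed $k$ eventually takes part in the minimization, and then $c_{\widehat k}\le c_k+2\Delta_n$. So $\limsup_nc_{\widehat k}\le-\|m\|_2^2$ almost surely, and \eqref{eq:majorant} gives $\|\widetilde m_n-m\|_2\to0$.

Conversely, suppose that (I) fails. The Jordan decomposition gives mutually singular probability measures $P_1,P_{-1}$ with $P_1*P_U=P_{-1}*P_U$. Let $Y$ be a fair sign. Given $Y$, draw $X$ from $P_Y$ in one model and from $P_{-Y}$ in the other. The two models have the same design and the same law of $(Y,W)$. Their regression functions are at distance $2$ in $L^2(P_X)$, so no estimator is consistent in both.
\end{proof}

\end{document}
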